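# Maximal monotone operators with only one closed enlargement: classification in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The closed enlargements of a maximal monotone operator $T$ form a family $\mathcal E_c(T)$, which can be identified with Fitzpatrick's family of convex functions. We study the operators on $\mathbb R^n$ for which this family has a single element. They are exactly those whose $\varepsilon$-enlargement is additive, as the $\varepsilon$-subdifferential is. A description was known for 3-monotone operators. We determine all of them for $n\le 2$, with no further hypothesis. Up to an affine isometry of the duality product, they are the normal cone operators and one further family, which is parametrized by an arbitrary proper lower semicontinuous convex function and in general has no potential. The same list is incomplete for every $n\ge3$. In all finite dimensions we settle three cases: paramonotone operators, operators whose closed domain is a centrally symmetric or strictly convex body, and continuous monotone variational inequalities on a convex body.

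**keywords:** maximal monotone operators, enlargements, Fitzpatrick function, unique representation, self-dual cones.

**Mathematics Subject Classification:** 47H05, 52A20, 52A41.

## 1 Introduction and motivation

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, with graph $G(T)$. An enlargement of $T$ assigns a set $E(\varepsilon,x)\supset T(x)$ to each $\varepsilon\ge0$ and each $x$. The model is the $\varepsilon$-subdifferential of a convex function. The construction available for every $T$ is the $\varepsilon$-enlargement of [5],
$$B^T(\varepsilon,x)=\{v \mid \langle x-y,v-u\rangle\ge-\varepsilon\ \text{ for all }(y,u)\in G(T)\}.$$
Svaiter [17] isolated the properties common to these two examples. They define a family $\mathcal E_c(T)$ of closed enlargements, whose biggest member is $B^T$. Burachik and Svaiter identified it in [7] with Fitzpatrick's family $\mathcal H(T)$ of convex functions [11], and in [9] they studied sums and positive multiples in both families.

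The calculus of [9] requires a choice of enlargement for each operator, and the choice matters. The biggest enlargement is explicit, but in general it lacks the *additivity* of the $\varepsilon$-subdifferential:
$$v\in E(\varepsilon,x),\quad v'\in E(\varepsilon',x')\quad\Longrightarrow\quad\langle x-x',v-v'\rangle\ge-(\varepsilon+\varepsilon').\tag{1}$$
The smallest closed enlargement is additive, but it may add no point to the graph. For a sum of two enlargements, [9, Remark 4.12] gives a chain of inclusions running between these two extremes. We ask for which operators the extremes coincide, so that there is no choice to make. Following [1], we call such operators *uniquely representable*.

The classical examples are normal cone operators and subdifferentials of sublinear functions [2, 4], and skew linear maps [3]. The closest earlier work is that of Armeniakos and Daniilidis [1]. They proved that a uniquely representable 3-monotone operator is a subdifferential $\partial f$. In finite dimensions, and under additional hypotheses in spaces with the Radon–Nikodým property, they characterized the possible $f$ as sums of a support function and an indicator function of suitable convex sets.

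Without 3-monotonicity there are examples of a different nature. To each proper lower semicontinuous (l.s.c.) convex function $f$ on $\mathbb R^{n-1}$ we associate a uniquely representable operator $T_f$ on $\mathbb R\times\mathbb R^{n-1}$. Its domain lies in the strip $0\le s\le1$, and for $0<s<1$ it is given by
$$T_f(s,w)=\big\{\big(sf(w/s)-(1-s)f^*(q),\ (1-s)q\big)\ \big|\ q\in\partial f(w/s)\big\}.\tag{2}$$
Already for $f(r)=r^2/2$, its graph is not an affine image of the graph of any subdifferential.

Our main result, Theorem 5.5, says that in the plane there is nothing else. For $n\le2$, a maximal monotone operator is uniquely representable if and only if its graph is the image of the graph of a normal cone operator, or of some $T_f$, under an affine map preserving $\langle x-x',v-v'\rangle$. No smoothness, polyhedrality or condition on the domain is assumed. The bound on $n$ is sharp (Theorem 6.3).

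We do not obtain a full classification for $n\ge3$, but we prove two rigidity theorems for all $n$. A uniquely representable paramonotone operator is a subdifferential (Theorem 6.1). A uniquely representable operator whose closed domain is a convex body is a normal cone operator plus a skew affine map, provided the body is centrally symmetric or strictly convex, or the operator is a continuous monotone map plus the normal cone (Theorem 4.4).

The proofs turn the question into one about convex cones which are self-dual for a form of signature $(n+1,n+1)$ and are generated by null vectors. The passage to the light cone is classical. The two cones that we attach to $T$ correspond to the convex hull and the invisible domain of pseudo-Riemannian hyperbolic geometry [10, 13]. The main work is the classification of these cones in signature $(3,3)$.

Section 2 collects the preliminaries. Section 3 sets up the correspondence between operators and cones, and constructs $T_f$. Bounded domains are treated in Section 4, the plane in Section 5, and further results for higher dimensions in Section 6.

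## 2 Basic Definitions and Preliminary Results

### 2.1 Enlargements and convex functions

Put $Z=\mathbb R^n\times\mathbb R^n$. For $z=(x,v)$ and $z'=(x',v')$, and for a function $h$ on $Z$, write
$$\pi(z)=\langle x,v\rangle,\qquad z\cdot z'=\langle x,v'\rangle+\langle x',v\rangle,\qquad h^\dagger(z)=\sup_{z'}\{z\cdot z'-h(z')\}.$$
The indicator function of a set $D$ is $\delta_D$. If $D$ is closed and convex, $N_D=\partial\delta_D$. A *convex body* is a compact convex set with nonempty interior. An affine map $A$ is *skew* if $\langle x-x',Ax-Ax'\rangle=0$ for all $x,x'$.

The family $\mathcal H(T)$ consists of the l.s.c. convex functions $h\ge\pi$ which equal $\pi$ on $G(T)$. We use the following known facts.

**Theorem 2.1**

(i) *([7, 11]) Let $T$ be maximal monotone. The formula*
$$L^h(\varepsilon,x)=\{v\mid h(x,v)\le\langle x,v\rangle+\varepsilon\}$$
*defines a bijection from $\mathcal H(T)$ onto $\mathcal E_c(T)$. The biggest element of $\mathcal H(T)$ is the closed convex hull $\sigma_T$ of $\pi+\delta_{G(T)}$. The smallest is the Fitzpatrick function $\varphi_T=\sigma_T^\dagger$, and $L^{\varphi_T}=B^T$.*

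(ii) *([8]) If $h$ is proper, l.s.c. and convex, with $h\ge\pi$ and $h^\dagger\ge\pi$, then $\{h=\pi\}$ is the graph of a maximal monotone operator.*

Thus $T$ is uniquely representable if and only if $\varphi_T=\sigma_T$. Condition (1) for $L^h$ reads $h(z)+h(z')\ge z\cdot z'$, that is, $h\ge h^\dagger$ (see [6]). Since $\varphi_T^\dagger=\sigma_T$, we get
$$T\text{ is uniquely representable}\iff B^T\text{ is additive}.\tag{3}$$

**Definition 2.2** Two operators are *congruent* if the graph of one is mapped onto the graph of the other by an affine bijection $\Phi$ of $Z$ such that $\pi(\Phi z-\Phi z')=\pi(z-z')$ for all $z,z'$.

Translation, inversion, partial inversion and addition of a skew map are congruences. Congruence preserves maximal monotonicity. It also preserves unique representability: since $\pi-\pi\circ\Phi^{-1}$ is affine, the map $h\mapsto(h-\pi)\circ\Phi^{-1}+\pi$ is a bijection between the two families of convex functions.

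### 2.2 Self-dual cones

Let $V$ be a real vector space with a nondegenerate symmetric bilinear form $[\cdot,\cdot]$ of signature $(N,N)$. Orthogonality always refers to this form. A vector $a$ is *null* if $[a,a]=0$. A set is *isotropic* if the form vanishes on all pairs of its elements, equal or not. Isotropic subspaces have dimension at most $N$, and those of dimension $N$ are called *Lagrangian*. A Lagrangian subspace $L$ satisfies $L^\perp=L$.

For a convex cone $K$, put $K^*=\{b\mid[a,b]\ge0\text{ for all }a\in K\}$. The cone is *self-dual* if $K=K^*$. If one self-dual cone contains another, the two are equal. An *extreme vector* is a nonzero vector on an extreme ray.

**Definition 2.3** A cone $K$ is *tight* if it is self-dual and is the closed convex hull of its null vectors. It is *split* if there are complementary Lagrangian subspaces $L,L'$ and a closed convex cone $K_0\subset L$ such that
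$$K=K_0+(K_0^*\cap L').$$

The form puts $L$ and $L'$ in duality, so the bipolar theorem shows that every split cone is tight.

**Lemma 2.4** *Let $K$ be tight.*

(a) *If $a_i,b_j\in K$ and $[\sum a_i,\sum b_j]=0$, then $[a_i,b_j]=0$ for all $i,j$. The smallest face containing a null vector of $K$ is isotropic.*

(b) *The subspace $I=K\cap(-K)=K^\perp$ is isotropic, and $K=I\oplus K'$, where $K'$ is a pointed tight cone in a subspace of signature $(N-\dim I,N-\dim I)$. If $K'$ is split, so is $K$.*

*Assume now that $K$ is also pointed.*

(c) *$K$ has nonempty interior. Its extreme vectors are null, and each of its elements is a sum of at most $2N$ of them. Its boundary is the union of the faces $F_a:=K\cap a^\perp$ with $a$ extreme.*

(d) *Let $M$ be a subspace such that $y+M$ meets $\operatorname{int}K$. If $a$ minimizes $[c,\cdot]$ on $K\cap(y+M)$, there is $a'\in K\cap(c+M^\perp)$ with $[a,a']=0$.*

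(e) *$K$ is split if and only if its extreme vectors lie in the union of two isotropic subspaces.*

**Proof.** (a) All the numbers $[a_i,b_j]$ are nonnegative. If $y,y'$ lie in the smallest face containing a null vector $a$, then $a-\varepsilon y$ and $a-\varepsilon y'$ belong to $K$ for small $\varepsilon>0$. Hence $[y,y']=0$.

(b) Self-duality gives $I=K^\perp$, so $I$ is isotropic. Take a complement $W$ of $I$ in $I^\perp$ and put $K'=K\cap W$. This cone has the stated properties. The space $W^\perp$ is the direct sum of $I$ and an isotropic subspace $I'$. If $K'$ is split along $L,L'$, then $K$ is split along $L+I$, $L'+I'$.

(c) The dual of a pointed closed cone has nonempty interior. The null vectors in a compact base of $K$ form a compact set whose convex hull is the whole base, so they include its extreme points. Carathéodory's theorem gives the bound $2N$. A boundary point is orthogonal to a nonzero element of $K^*=K$, and hence, by (a), to an extreme vector.

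(d) By the sum rule for normal cones [16, Corollary 23.8.1], $c\in(K^*\cap a^\perp)+M^\perp$.

(e) Necessity is clear. Conversely, by (c) the two isotropic subspaces span $V$, so they are complementary Lagrangian subspaces $L,L'$. With $K_0=K\cap L$ we have $K\subset K_0+(K_0^*\cap L')$, and both cones are self-dual. $\square$

## 3 The cone of an operator

Consider $V=\mathbb R\times Z\times\mathbb R$ with the form
$$[(\tau,z,t),(\tau',z',t')]=\tau t'+\tau't-z\cdot z',$$
which has signature $(n+1,n+1)$. Put $\omega=(0,0,1)$ and $j(z)=(1,z,\pi(z))$. The vectors $j(z)$ are exactly the null vectors $a$ with $[a,\omega]=1$, and
$$[j(z),j(z')]=\pi(z-z').$$
Hence a linear isometry $g$ of $V$ which fixes $\omega$ induces a congruence $\Phi$ through $g\circ j=j\circ\Phi$. Conversely, every congruence arises in this way, because $j\circ\Phi$ is a linear function of $j$.

For a proper l.s.c. convex function $h$ on $Z$, let $K_h$ be the closed cone generated by $\{1\}\times\operatorname{Epi}h$. It contains $\omega$ but not $-\omega$. Its dual lies in $\{\tau\ge0\}$ and meets $\{\tau=1\}$ in $\{1\}\times\operatorname{Epi}h^\dagger$. Therefore $K_h^*=K_{h^\dagger}$.

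We write $K_T:=K_{\sigma_T}$. This is the closed convex cone generated by the null vectors $\omega$ and $j(z)$, $z\in G(T)$, and its dual is $K_{\varphi_T}$.

**Proposition 3.1** *The map $T\mapsto K_T$ is a bijection from the uniquely representable maximal monotone operators on $\mathbb R^n$ onto the tight cones in $V$ which contain $\omega$ but not $-\omega$. Its inverse is given by $G(T)=j^{-1}(K)$.*

**Proof.** If $\varphi_T=\sigma_T$, then $K_T$ is tight and $j^{-1}(K_T)=\{\varphi_T=\pi\}=G(T)$.

Conversely, let $K$ be tight, with $\omega\in K$ and $-\omega\notin K$. By self-duality, $K$ lies in $\{\tau\ge0\}$ but not in $\{\tau=0\}$. Thus $K=K_h$ for a proper l.s.c. convex $h$ with $h=h^\dagger$. In particular $h\ge\pi$. By Theorem 2.1(ii), $j^{-1}(K)$ is the graph of a maximal monotone operator $T$, and clearly $K_T\subset K$.

It remains to show that every null vector of $K$ lies in $K_T$. This is clear when $\tau>0$. Let $a=(0,e,t)\in K$ be null. Then $\pi(e)=0$, and $e\cdot z'\le t$ for all $z'\in G(T)$. For $z\in\operatorname{dom}\varphi_T$ and $\lambda>0$ we obtain
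$$\pi(z)+\lambda\,e\cdot z=\pi(z+\lambda e)\le\varphi_T(z+\lambda e)\le\varphi_T(z)+\lambda t.$$
Letting $\lambda\to\infty$ gives $e\cdot z\le t$. So $a\in K_{\varphi_T}^*=K_T$. Hence $K_T=K$ is self-dual, which means that $\varphi_T=\sigma_T$. $\square$

We now identify the operators whose cone is split. If $D$ is a nonempty closed convex set and $h(x,v)=\delta_D(x)+\delta_D^*(v)$, then $K_h$ is split along the subspaces $\{v=0,\ t=0\}$ and $\{\tau=0,\ x=0\}$. The corresponding operator is $N_D$.

For the second family write $x=(s,w)$ and $v=(\rho,p)$ in $\mathbb R\times\mathbb R^{n-1}$. Put $s^*=\tau-s$ and $t^*=t-\rho$. In the coordinates $(s,w,t;s^*,p,t^*)$ on $V$ we have
$$\tfrac12[a,a]=st^*+s^*t-\langle w,p\rangle,\qquad\omega=(0,0,1;0,0,1).\tag{4}$$
Let $f$ be proper, l.s.c. and convex on $\mathbb R^{n-1}$, and let $\widetilde f$ be its closed perspective. Thus $\operatorname{Epi}\widetilde f$ is the closed cone generated by $\{1\}\times\operatorname{Epi}f$, and $\widetilde f(s,w)=sf(w/s)$ for $s>0$. The cone
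$$\{t\ge\widetilde f(s,w),\quad t^*\ge\widetilde{f^*}(s^*,p)\}\tag{5}$$
is split, and it contains $\omega$ but not $-\omega$.

We define $T_f$ to be the operator associated with (5) by Proposition 3.1. The only element of $\mathcal H(T_f)$ is
$$h(s,w,\rho,p)=\max\big\{\widetilde f(s,w),\ \rho+\widetilde{f^*}(1-s,p)\big\}.$$
Let $\tau=1$ and $0<s<1$, and put $r=w/s$, $q=p/(1-s)$. By (4) and Fenchel's inequality, a vector of (5) is null exactly when $t=sf(r)$, $t^*=(1-s)f^*(q)$ and $q\in\partial f(r)$. This gives formula (2).

**Theorem 3.2** *Let $T$ be maximal monotone on $\mathbb R^n$. The cone $K_T$ is split if and only if $T$ is congruent to some $N_D$ or to some $T_f$.*

**Proof.** Sufficiency has just been shown. Suppose that $K=K_T$ is split along $L,L'$, with $K_0=K\cap L$. Write $\omega=a+b$ with $a\in L$ and $b\in L'$. Then $a,b\in K$ and $[a,b]=0$.

*Case 1: $a=0$ or $b=0$.* By symmetry assume $\omega\in L'$. Choose linear coordinates $(\tau,x)$ on $L$ with $\tau=[\cdot,\omega]$. Choose coordinates $(v,t)$ on $L'$ so that the pairing of $L$ and $L'$ is $\tau t-\langle x,v\rangle$. These coordinates define an isometry of $V$ fixing $\omega$. Since $\omega\in K$ and $-\omega\notin K$, the cone $K_0$ is the closed cone generated by $\{1\}\times D$ for some nonempty closed convex $D$. Hence $T$ is congruent to $N_D$.

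*Case 2: $a,b\ne0$, and $-a\in K$ or $-b\in K$.* Assume $-a\in K$. Take $e\in L$ with $[e,b]=-1$ and put
$$g(y)=y+[y,e]a-[y,a]e.$$
Since $a$ and $e$ lie in $L$, this is an isometry. On $K\subset a^\perp$ it only adds multiples of $a$, so $gK=K$. Moreover $g\omega=b$. Thus $K$ is also split along $g^{-1}L$, $g^{-1}L'$, and Case 1 applies.

*Case 3: $-a,-b\notin K$.* Choose coordinates $(s,w,t)$ on $L$ with $s=[\cdot,b]$ and $a=(0,0,1)$. Choose coordinates $(s^*,p,t^*)$ on $L'$ so that the pairing is $st^*+s^*t-\langle w,p\rangle$. Then $b=(0,0,1)$, and by (4) we again have an isometry of $V$ fixing $\omega$. The cone $K_0$ lies in $\{s\ge0\}$ but not in $\{s=0\}$, and it contains $a$ but not $-a$. So $K_0=\operatorname{Epi}\widetilde f$ for a proper l.s.c. convex $f$, and $T$ is congruent to $T_f$. $\square$

**Example 3.3** For $n=2$ and $f(r)=r^2/2$, formula (2) becomes
$$T_f(s,w)=\Big(\big(s-\tfrac12\big)\frac{w^2}{s^2},\ (1-s)\frac ws\Big),\qquad0<s<1.$$
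With $r=w/s$ and $\kappa=(1-s)/s$, its Jacobian matrix is
$$\begin{pmatrix}r^2\kappa&r(1-\kappa)\\-r(1+\kappa)&\kappa\end{pmatrix},$$
which has determinant $r^2$. The constant $1$, the four entries and the determinant are linearly independent functions of $(r,\kappa)$. So no nonzero constant 2-form on $\mathbb R^4$ vanishes on all tangent planes of this surface. On the other hand, $\sum dx_i\wedge dv_i$ vanishes on the smooth part of the graph of a subdifferential. Hence $G(T_f)$ is not the image of such a graph under any affine bijection of $\mathbb R^4$.

## 4 Operators with bounded domain

In the next three statements, $K$ is a pointed tight cone in a space $V$ of signature $(N,N)$, and $L$ is a Lagrangian subspace such that $K\cap L$ has nonempty interior in $L$.

Let $P:V\to V/L$ be the quotient map and put $C=\overline{P(K)}$. The form identifies $V/L$ with the dual of $L$. By self-duality, $K\cap L$ is the dual cone of $C$. Therefore $C$ is pointed, and $\operatorname{int}C=P(\operatorname{int}K)$. We shall also use the following fact:
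$$\text{if }m,m'\text{ are null and }Pm=Pm',\text{ then }[m,m']=0.\tag{6}$$
It holds because $m-m'\in L$ is null as well.

**Lemma 4.1** *Let $x,x'$ be extreme vectors of $C$.*

(i) *There are null vectors $m_k,m_k'\in K$ with $[m_k,m_k']=0$, $Pm_k\to x$ and $Pm_k'\to x'$.*

(ii) *If $x+x'\in\operatorname{int}C$, there are null vectors $m,m'\in K$ with $[m,m']=0$, $Pm=x$ and $Pm'=x'$.*

**Proof.** (i) Take $y,y'\in\operatorname{int}C$, and $c\in V$ with $Pc=y'$. The set $K\cap P^{-1}(y)$ has recession cone $K\cap L$, and $[c,\cdot]$ is positive on the nonzero elements of that cone. So $[c,\cdot]$ attains its minimum on this set, at some $a$. By Lemma 2.4(d) with $M=L$, there is $a'\in K$ with $Pa'=y'$ and $[a,a']=0$.

Write $a$ and $a'$ as sums of $2N$ null vectors $a_i$, $a_i'$ of $K$. By Lemma 2.4(a), every $a_i$ is orthogonal to every $a_l'$. Now let $y\to x$ and $y'\to x'$. Since $C$ is pointed, the vectors $Pa_i$ stay bounded. Along a subsequence they converge to elements of $C$ whose sum is $x$. These limits are nonnegative multiples of $x$, and at least one is nonzero. The same holds for the $Pa_l'$. Selecting one summand on each side and rescaling proves (i).

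(ii) The vector $m_k+m_k'$ is null. Write it as $b_k+l_k$, where $l_k\in L$, $b_k\to b$ and $Pb=x+x'$. Then
$$[b_k,b_k]+2[b_k,l_k]=0.$$
Suppose that $(l_k)$ is unbounded. Then a subsequence of $l_k/\|l_k\|$ converges to a nonzero $l\in K\cap L$ with $[b,l]=0$. This contradicts $Pb\in\operatorname{int}C$. Hence $(m_k+m_k')$ is bounded. Since $K$ is pointed, $(m_k)$ and $(m_k')$ are bounded too, and we pass to a limit. $\square$

**Lemma 4.2** *Let $S\subset K$ be an isotropic set such that $P(S)$ contains a nonzero point of each extreme ray of $C$. Then $K$ is split along $L$ and $\operatorname{span}S$.*

**Proof.** The isotropic subspace $L'=\operatorname{span}S$ projects onto $V/L$, so it is a Lagrangian complement of $L$. The convex cone generated by $S$ projects onto $C$, so it equals $(K\cap L)^*\cap L'$. Thus $K$ contains a cone split along $L,L'$, and both cones are self-dual. $\square$

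**Proposition 4.3** *If $N=3$ and $C$ has at least four extreme rays, then $K$ is split along $L$ and a complementary Lagrangian subspace.*

**Proof.** Choose extreme vectors $x_1,\dots,x_4$ on distinct rays, in cyclic order. Scale them so that $x_1+x_3=x_2+x_4$. This point is interior to the cone $Q$ which they generate.

Apply Lemma 4.1(ii) to the pairs $x_1,x_3$ and $x_2,x_4$. We get null vectors $m_i\in K$ with $Pm_i=x_i$, such that $m_1+m_3$ and $m_2+m_4$ are null. By (6) and Lemma 2.4(a), the four vectors are pairwise orthogonal. They therefore span a Lagrangian subspace $L'$.

Let $x$ be an extreme vector of $C$ on any other ray. After a cyclic relabelling, it lies between $x_4$ and $x_1$. Then $\lambda x+\mu x_2\in\operatorname{int}Q$ for some $\lambda,\mu>0$, so
$$\lambda x+\mu x_2=\sum_i\alpha_ix_i\qquad\text{with all }\alpha_i>0.$$
Let $m,m'$ be given by Lemma 4.1(ii) for $\lambda x$ and $\mu x_2$. By (6), $m+m'$ is orthogonal to $\sum\alpha_im_i$. Hence $m$ is orthogonal to every $m_i$, and so $m\in L'$. Lemma 4.2 now applies with $S=K\cap L'$. $\square$

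**Theorem 4.4** *Let $T$ be maximal monotone on $\mathbb R^n$, and suppose that the closure $D$ of its domain is a convex body. Assume one of the following.*

(i) *$D$ is centrally symmetric or strictly convex.*

(ii) *$T=A_0+N_D$, where $A_0:D\to\mathbb R^n$ is continuous and monotone.*

(iii) *$n=2$ and $D$ is not a triangle.*

*Then $T$ is uniquely representable if and only if $T=A+N_D$ for a skew affine map $A$.*

**Proof.** The operator $A+N_D$ is congruent to $N_D$, which gives sufficiency.

For necessity take $K=K_T$ and $L=\{\tau=0,\ x=0\}$, so that $P(\tau,x,v,t)=(\tau,x)$. Then $C$ is the cone generated by $\{1\}\times D$. Both $C$ and its dual $K\cap L$ are pointed and have nonempty interior. It follows that $K$ is pointed, and the results above apply. We claim that $K$ is split along $L$ and some $L'$.

In case (i), there is $o\in\operatorname{int}D$ such that each chord joining an extreme point to the boundary through $o$ ends at another extreme point. For each such chord, Lemma 4.1(ii) gives orthogonal null vectors $m,m'\in K$ over the rays of its two ends, with $P(m+m')=(1,o)$. By (6) and Lemma 2.4(a), all these vectors together form an isotropic set. Lemma 4.2 gives the claim.

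In case (ii), let $x,x'$ be extreme points of $D$. By Lemma 4.1(i), there are $(y_k,u_k),(y_k',u_k')\in G(T)$ with $y_k\to x$, $y_k'\to x'$ and $\langle y_k-y_k',u_k-u_k'\rangle=0$. Since both $A_0$ and $N_D$ are monotone, $\langle y_k-y_k',A_0y_k-A_0y_k'\rangle=0$. In the limit, $\langle x-x',A_0x-A_0x'\rangle=0$. So the vectors $j(x,A_0x)$, with $x$ extreme in $D$, form an isotropic set, and Lemma 4.2 applies again.

In case (iii), the claim is Proposition 4.3.

Now $L'\cap\{\tau=1\}=\{j(x,Ax)\mid x\in\mathbb R^n\}$ for a skew affine map $A$, and $Ax\in T(x)$ for all $x\in D$. Maximality of $T$ gives $A+N_D\subset T$. Since $A+N_D$ is maximal monotone, equality holds. $\square$

## 5 Classification in the plane

In the following three lemmas, $K$ is a pointed tight cone in a space of signature $(3,3)$, and we assume that

$$\text{every 3-dimensional isotropic face of }K\text{ has exactly three extreme rays.}\tag{7}$$

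This is the case not covered by Proposition 4.3. It allows for the possibility that there is no such face.

Call a 2-dimensional isotropic face an *edge*. Let $a,c$ be orthogonal extreme vectors on distinct rays. The smallest face containing $a+c$ is isotropic, so it has dimension 2 or is simplicial of dimension 3. Consequently,

$$\text{two orthogonal extreme vectors on distinct rays generate an edge.}\tag{8}$$

**Lemma 5.1** *There is an extreme vector $a$ with $\dim F_a=5$.*

**Proof.** Choose coordinates $y=(y^+,y^-)\in\mathbb R^3\times\mathbb R^3$ with $[y,y]=|y^+|^2-|y^-|^2$. Let $\Sigma$ be the set of null vectors of $K$. For $y,\bar y\in\Sigma$ we have $[y-\bar y,y-\bar y]\le0$, that is,
$$|y^+-\bar y^+|\le|y^--\bar y^-|.$$
So, as in Minty's parametrization [14], the map $y\mapsto y^-$ is injective on $\Sigma$ and has a Lipschitz inverse. It identifies the rays of $\Sigma$ with points of the sphere $S^2$. The edges become arcs of great circles. Their relative interiors are pairwise disjoint and contain no extreme ray.

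*Step 1: only countably many extreme rays lie on three or more edges.* For each such ray, choose three of its edges, and take on each the closed third of the arc which starts at that ray. Their union is a triod, that is, three arcs which meet only at a common endpoint. The triods of distinct rays are disjoint. By Moore's theorem [15], every family of pairwise disjoint triods in the plane, and hence in $S^2$, is countable.

By (8), $F_a$ is generated by $a$ and the edges through $a$. If $a$ lies on at most one edge, then $F_a\subset\Sigma$, and $\Sigma$ has Hausdorff dimension at most 3. We shall show that the union of the $F_a$, over all $a$ lying on exactly two edges, has 5-dimensional Hausdorff measure zero.

*Step 2: the edges form countably many Lipschitz families.* Fix an ordering of the coordinates of $\mathbb R^3$, a sign $\epsilon=\pm1$, and rational numbers $r_1<r_2$. The *family* with these data consists of all edges whose relative interior contains vectors $e_1,e_2$ of the form
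$$e_1^-=(\epsilon,r_1,\eta_1),\qquad e_2^-=(\epsilon,r_2,\eta_2).$$
These vectors are determined by the edge, and they form a basis of its span. There are countably many families, and each edge belongs to at least one.

For distinct edges of one family, the segments joining $e_1^-$ to $e_2^-$ are disjoint. Hence $\eta_1$ and $\eta_2$ order the family in the same way. So $s=\eta_1+\eta_2$ determines the edge, and $\eta_1,\eta_2$ are 1-Lipschitz functions of $s$. It follows that $e_1(s)$ and $e_2(s)$ are Lipschitz. We extend them to Lipschitz maps on $\mathbb R$.

*Step 3: the measure estimate.* Fix two families, possibly equal, with maps $e_i(s)$ and $e_i'(t)$. Let $R\subset\mathbb R^2$ be the set of pairs $(s,t)$ of distinct edges, one from each family, having a common extreme ray which lies on no third edge. An edge has two extreme rays, so $R$ has at most two points on each vertical line.

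The set $R$ is measurable. Indeed, describe such a pair of edges by its three unit extreme vectors. The unit extreme vectors form a $G_\delta$ set, orthogonality is a closed condition, membership in a family is an open condition, and by Step 1 the absence of a third edge excludes only countably many rays. So these triples form a Borel set. Since $(s,t)$ depends continuously on the triple, $R$ is analytic. By Fubini's theorem, $R$ has measure zero.

If $a$ lies on the common ray of the pair $(s,t)$, then $F_a$ lies in the span of $e_1(s)$, $e_2(s)$ and one of the two vectors $e_i'(t)$. So all these faces lie in the images of the null set $\mathbb R^3\times R\subset\mathbb R^5$ under the two locally Lipschitz maps
$$(\alpha,\beta,\gamma,s,t)\mapsto\alpha e_1(s)+\beta e_2(s)+\gamma e_i'(t),\qquad i=1,2.$$
These images have 5-dimensional measure zero, as claimed.

The boundary of $K$ has positive 5-dimensional measure and is the union of all the $F_a$. Hence one of the countably many rays of Step 1 has $\dim F_a=5$. $\square$

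**Lemma 5.2** *There are extreme vectors $a,b,c,d$ of $K$ such that $[a,b]>0$, $[c,d]>0$, and both $a$ and $b$ are orthogonal to both $c$ and $d$.*

**Proof.** Take $a$ as in Lemma 5.1, so that $F_a$ spans $a^\perp$. Let $y$ lie in the relative interior of $F_a$. Since $F_a$ is not isotropic, $[y,y]>0$ by Lemma 2.4(a). Let $t$ be the largest number for which $x:=y-ta$ belongs to $K$. Then $[x,a]=0$ and $[x,x]=[y,y]>0$.

For $0<\varepsilon<1$ we have $x-\varepsilon a\notin K^*$. So there is a null vector $m_\varepsilon\in K$ with $0\le[m_\varepsilon,x]<\varepsilon[m_\varepsilon,a]$. Normalize it by $[m_\varepsilon,a]=1$.

The functionals $[m_\varepsilon,\cdot]$ are nonnegative on $F_a$, and their values at $y$ are less than $1+t$. Hence their restrictions to $a^\perp$ are uniformly bounded. This means that $m_\varepsilon=u_\varepsilon+\alpha_\varepsilon a$ with $u_\varepsilon$ bounded. Since
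$$0=[m_\varepsilon,m_\varepsilon]=[u_\varepsilon,u_\varepsilon]+2\alpha_\varepsilon,$$
the numbers $\alpha_\varepsilon$ are bounded too. Passing to a limit as $\varepsilon\to0$, we get $m\in K$ with $[m,a]=1$ and $[m,x]=0$.

Decompose $m$ and $x$ into extreme vectors. Some summand $b$ of $m$ satisfies $[a,b]>0$, and two summands $c,d$ of $x$ satisfy $[c,d]>0$. The orthogonality relations follow from Lemma 2.4(a). $\square$

**Lemma 5.3** *Under assumption (7), $K$ is split.*

**Proof.** Let $a,b,c,d$ be as in Lemma 5.2. Their span $U$ has signature $(2,2)$, and the cone $O$ which they generate is self-dual in $U$. The plane $U^\perp$ has a basis of null vectors $e,e'$ with $[e,e']=1$. Write
$$y=y_U+\alpha(y)e+\beta(y)e',\qquad y_U\in U.$$
If $y\in K$, then $y_U\in O$. Consequently,
$$y\in K\text{ null}\quad\Longrightarrow\quad\alpha(y)\beta(y)=-\tfrac12[y_U,y_U]\le0.\tag{9}$$

The pointed convex cone $K\cap U^\perp$ lies in $\{\alpha\beta\ge0\}$. Replacing $(e,e')$ by $(-e,-e')$ if necessary, we may assume that it lies in the quadrant $\{\alpha\ge0,\ \beta\ge0\}$. Its dual in $U^\perp$ is the closure of the projection of $K$ onto $U^\perp$. This closure therefore contains the quadrant, and so $e+e'+U$ meets $\operatorname{int}K$.

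Put $o=a+b+c+d$. The functional $[o,\cdot]$ is positive on $O\setminus\{0\}$, so it attains its minimum on $K\cap(e+e'+U)$ at some $x$. By Lemma 2.4(d), there is $y\in K$ with $y_U=o$ and
$$0=[x,y]=[o,x]+\alpha(y)+\beta(y).$$

We claim that $[o,x]=0$. Otherwise, after exchanging $e$ and $e'$ if necessary, $\alpha(y)<0$. Decompose $x$ and $y$ into null vectors of $K$. Since $\alpha(x)=1$, there are a summand $m$ of $x$ and a summand $m'$ of $y$ with $\alpha(m)>0>\alpha(m')$. By (9), $\beta(m)\le0\le\beta(m')$. Lemma 2.4(a) gives
$$0=[m,m']=[m_U,m_U']+\alpha(m)\beta(m')+\beta(m)\alpha(m').$$
All three terms are nonnegative, so $\beta(m)=\beta(m')=0$.

It follows that $\alpha(m)m'+|\alpha(m')|\,m$ is a null vector of $K\cap U=O$. Every null vector of $O$ lies in a cone generated by one of $a,b$ and one of $c,d$. By (8), that cone is a face of $K$. Hence it contains $m$, which contradicts $\alpha(m)>0$. The claim is proved.

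Thus $x=e+e'\in K$. The null summands of $x$ are orthogonal to $o$, so they lie in $K\cap U^\perp$. They are therefore nonnegative multiples of $e$ or of $e'$, and we conclude that $e,e'\in K$. So $K$ contains the cone generated by $a,c,e$ and $b,d,e'$. That cone is split, hence self-dual, and it must equal $K$. $\square$

**Theorem 5.4** *Every tight cone in a space of signature $(N,N)$ with $N\le3$ is split.*

**Proof.** By Lemma 2.4(b), we may assume that $K$ is pointed.

Let $N=3$. If (7) holds, use Lemma 5.3. Otherwise there is a 3-dimensional isotropic face which is not simplicial. Its span $L$ is Lagrangian, and the face equals $K\cap L$. Its dual cone is not simplicial either, so Proposition 4.3 applies.

If $N<3$, take the orthogonal sum of $K$ with $3-N$ copies of the quadrant $\mathbb R^2_+$, each carrying the form $\alpha\beta'+\alpha'\beta$. The sum is a pointed tight cone in signature $(3,3)$, so it is split. Every extreme vector of $K$ is extreme in the sum. Lemma 2.4(e) now shows that $K$ is split. $\square$

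We can now state the main result.

**Theorem 5.5** *Let $n\le2$ and let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. The following are equivalent.*

(i) *$\mathcal E_c(T)$, or equivalently $\mathcal H(T)$, has exactly one element.*

(ii) *The $\varepsilon$-enlargement $B^T$ is additive.*

(iii) *$T$ is congruent to $N_D$ for a nonempty closed convex set $D\subset\mathbb R^n$, or to $T_f$ for a proper l.s.c. convex function $f$ on $\mathbb R^{n-1}$.*

**Proof.** The equivalence of (i) and (ii) is (3). If (i) holds, then $K_T$ is tight by Proposition 3.1 and split by Theorem 5.4. Theorem 3.2 gives (iii). Conversely, $N_D$ and $T_f$ are uniquely representable, and congruence preserves this property. $\square$

## 6 Higher dimensions

Recall [12] that $T$ is *paramonotone* if, whenever $(x,v),(y,u)\in G(T)$ and $\langle x-y,v-u\rangle=0$, the points $(x,u)$ and $(y,v)$ also belong to $G(T)$.

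A maximal monotone operator which is 3-monotone is paramonotone. Indeed, for every third point $(x',v')\in G(T)$, the inequality for 3-cycles reads
$$\langle x'-x,v'-u\rangle\ge-\langle x-y,v-u\rangle.$$
The converse fails, as rotations of the plane by an angle strictly between $60^\circ$ and $90^\circ$ show. The next result therefore extends the finite-dimensional description in [1] to a strictly larger class.

**Theorem 6.1** *A paramonotone, uniquely representable maximal monotone operator $T$ on $\mathbb R^n$ is the subdifferential of a proper l.s.c. convex function.*

**Proof.** We first reduce to the case in which $K_T$ is pointed. Let $J$ be the space of those $e\in Z$ for which $e\cdot z$ is constant on $G(T)$. These are the $Z$-components of the vectors of $K_T^\perp$. By Lemma 2.4(b), $\pi$ vanishes on $J$ and $G(T)+J=G(T)$.

Take $(e_1,e_2)\in J$ and $(x,v)\in G(T)$. Paramonotonicity gives $(x+\lambda e_1,v)\in G(T)$ for all $\lambda\in\mathbb R$. By monotonicity, $\langle e_1,\cdot\rangle$ is then constant on the range of $T$, so $(e_1,0)\in J$. Hence $J=J_1\times J_2$ with $\langle J_1,J_2\rangle=0$.

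After a translation, $T$ is thus the product of the zero map on $J_1$, the operator $N_{\{0\}}$ on $J_2$, and an operator on the Euclidean orthogonal complement of $J_1+J_2$. The first two factors are subdifferentials. The third inherits our hypotheses, and its space $J$ is trivial. So we may assume that $K_T$ is pointed. Then $\Omega=\operatorname{int}\operatorname{dom}\varphi_T$ is nonempty.

Let $\varphi_T$ be differentiable at $z=(x,v)\in\Omega$, and put $a=(1,z,\varphi_T(z))$. The face $K_T\cap a^\perp$ is a single ray, so it is extreme and therefore null. It is spanned by $j(y,u)$, where
$$(y,u)=(\nabla_v\varphi_T(z),\nabla_x\varphi_T(z))\in G(T).$$
Write $a$ as a sum of null vectors of $K_T$. All of them are orthogonal to $j(y,u)$, and they are of two kinds.

For a summand $\tau_i\,j(x_i,v_i)$ with $\tau_i>0$, paramonotonicity gives $x_i\in T^{-1}(u)$. For a summand $b=(0,(e_1,e_2),t)$, the vectors $j(y,u)+\lambda b$ with $\lambda\ge0$ are null, lie in $K_T$, and are orthogonal to $j(y,u)$. So $y+\lambda e_1\in T^{-1}(u)$, and $e_1$ is a recession direction of the closed convex set $T^{-1}(u)$. Since $\sum\tau_i=1$, we obtain $x\in T^{-1}(u)$. We have shown that
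$$\nabla_x\varphi_T(x,v)\in T(x)\qquad\text{for almost every }(x,v)\in\Omega.$$

Let $\Omega_1$ be the projection of $\Omega$ onto the first factor. By Fubini's theorem, each point of $\Omega_1$ lies in a ball on which the gradient of some convex function $\varphi_T(\cdot,v)$ belongs to $T$ almost everywhere. A monotone operator has at most one value at almost every point, so these functions differ by constants on overlapping balls. Since $\Omega_1$ is convex, they can be glued to a convex function $f$ on $\Omega_1$ with $\nabla f\in T$ almost everywhere. By continuity of $\nabla f$ on its domain, this holds wherever $\nabla f$ exists.

Replace $f$ by its l.s.c. hull. By [16, Theorem 25.6], $\partial f(x)$ is the closed convex hull of the limits of gradients at $x$, plus $N_{\overline\Omega_1}(x)$. The operator $T$ is maximal monotone and its domain lies in $\overline\Omega_1$, so $\partial f\subset T$. Maximality of $\partial f$ gives $T=\partial f$. $\square$

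We finish by showing that the list of Theorem 5.5 is incomplete beyond the plane.

**Proposition 6.2** *Let $D\subset\mathbb R^n$ be a convex body. Let $\ell,m$ be affine functions such that $\ell\ge0$ on $D$ and $\ell m=0$ at every extreme point of $D$. Then*
$$T(x)=\ell(x)\,\partial|m|(x)-|m(x)|\,\nabla\ell+N_D(x)\tag{10}$$
*is maximal monotone and uniquely representable.*

**Proof.** Regard a vector of $V$ as a pair $(\xi,u)$, where $\xi=(\tau,x)$ and $u$ is the linear form $(\tau',x')\mapsto t\tau'-\langle x',v\rangle$. Then
$$[(\xi,u),(\xi',u')]=u(\xi')+u'(\xi).$$
Let $C$ be the cone generated by $\{1\}\times D$, and let $C^+$ be the cone of linear forms which are nonnegative on $C$. Extend $\ell$ and $m$ to linear forms in $\xi$, and put
$$K=\big\{\big(\xi,\ |m(\xi)|\,\ell+\beta\,\ell(\xi)\,m+c\big)\ \big|\ \xi\in C,\ |\beta|\le1,\ c\in C^+\big\}.$$
This is a closed cone, and it is convex because $\ell\in C^+$.

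A pair $(\xi',u')$ belongs to $K^*$ if and only if $\xi'\in C$ and
$$u'(\xi)-|m(\xi')|\,\ell(\xi)+\ell(\xi')\,|m(\xi)|\ge0\qquad\text{for all }\xi\in C.$$
By the subdifferential sum rule at $\xi=0$, this inequality holds exactly when
$$u'-|m(\xi')|\,\ell-\beta\,\ell(\xi')\,m\in C^+$$
for some $\beta\in[-1,1]$. Hence $K=K^*$.

Given an element of $K$, decompose $\xi$ into extreme vectors $\xi_i$ of one of the cones $C\cap\{\pm m\ge0\}$. Each $\xi_i$ is extreme in $C$ or satisfies $m(\xi_i)=0$. In both cases $\ell(\xi_i)m(\xi_i)=0$. So the given element is the sum of the null vectors $(0,c)$ and
$$\big(\xi_i,\ |m(\xi_i)|\,\ell+\beta\,\ell(\xi_i)\,m\big).$$
Thus $K$ is tight. It contains $\omega$ but not $-\omega$, and Proposition 3.1 applies. An element of $K$ with $\xi=(1,x)$ is null exactly when $c(\xi)=0$ and $\ell(x)(|m(x)|+\beta m(x))=0$. This gives (10). $\square$

**Theorem 6.3** *For every $n\ge3$ there is a uniquely representable maximal monotone operator on $\mathbb R^n$ which is congruent to no $N_D$ and to no $T_f$.*

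**Proof.** In Proposition 6.2 take
$$D=\{(x_1,x_2)\mid x_1\ge0,\ x_1+|x_2|\le1\}\times[0,1]^{n-2},\qquad\ell=x_1,\qquad m=x_2.$$
The resulting cone $K$ is pointed. Let $p,q\in\{1\}\times D$ correspond to the vertices $(1,0,0,\dots,0)$ and $(0,1,0,\dots,0)$, and put $c=\tau-x_3$.

We check that $(p,m)$, $(q,\ell)$ and $(0,c)$ are extreme vectors of $K$. The vectors $p,q$ are extreme in $C$, and the fibres of $K$ over them are $[-1,1]\,m+C^+$ and $\ell+C^+$. The form $m$ is an extreme point of the first fibre, since it is the unique minimizer of evaluation at an interior point of $C$ where $m<0$. The form $\ell$ is the vertex of the second fibre. Finally, $c$ defines a facet of $D$, so it is extreme in $C^+$.

The pairwise products of these three vectors are $2$, $1$ and $1$. Hence they do not lie in a union of two isotropic subspaces. By Lemma 2.4(e), $K$ is not split, and Theorem 3.2 completes the proof. $\square$

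**Remark 6.4** For $n=2$, the same data give a uniquely representable operator whose domain is a triangle and which is multivalued at interior points. So Theorem 4.4 fails if none of its three hypotheses is imposed.

**Remark 6.5** Products of uniquely representable operators are uniquely representable, because their Fitzpatrick functions are separable sums satisfying $\varphi=\varphi^\dagger$. The cone of Example 3.3 has two extreme vectors $j(z_0),j(z_1)$ with $\pi(z_0-z_1)>0$. The product of $k$ copies of that operator therefore has $2^k$ pairwise non-orthogonal extreme vectors. Thus no fixed number of isotropic subspaces can play, in all dimensions, the role that two play in the plane. The classification for $n\ge3$ is not settled here.
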